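\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{float}
\usepackage[authoryear,square]{natbib}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks[2]
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\M}{\mathcal M}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\inner}[2]{\left\langle#1,#2\right\rangle}
\newcommand{\ind}{\mathbf 1}

\title{The Exponential Cost of Incomplete Snapshots\\ in Non-Convex Finite-Sum Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle
\vspace{-3em}

\begin{abstract}
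We study non-convex finite sums when a changing fraction $\rho$ of the $n$ components fails to respond in each round, so that a full gradient may never be available. Neither delays nor gradient heterogeneity are assumed bounded. A method may discard a fraction $\beta$ of the components, where $2\rho\leq\beta\leq1/8$, and must find an $\epsilon$-stationary point of the average of the rest. For $L$-smooth components with average initial gap at most $\Delta$, and $\epsilon^2\leq L\Delta$, let $\lambda=\rho\sqrt{L\Delta/(\beta\epsilon^2)}$. We give a method that uses one gradient per component per round and takes $O(L\Delta\epsilon^{-2})\,2^{O(\lambda)}$ expected rounds, provided that the missing set cannot depend on the server's current random draw. Conversely, every randomized first-order method needs $2^{\Omega(\min\{\lambda,\rho n\})}$ rounds once this minimum exceeds a constant. With $L,\Delta,\rho,\beta$ fixed and $n$ large enough in terms of $\epsilon$, the round complexity is therefore $\exp(\Theta(1/\epsilon))$. Under average smoothness it is $\exp(\Theta(\epsilon^{-4/3}))$. The lower bounds hold in polynomial dimension, for a schedule known in advance, and on instances where discarding components does not change the approximate stationary points.
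\end{abstract}

\section{Introduction}

Finite-sum methods such as SARAH and SPIDER correct an occasional exact gradient, or snapshot, with sampled gradient differences \citep{nguyen2017,fang2018}. \citet{jiang2026} showed that these corrections can be late or lost in a sample-dependent way. Their guarantees have two limits. In the finite-sum results, every component must contribute to every snapshot. In the stochastic results, permanent losses are tolerated only at a frequency of order $\epsilon^2/\sigma^2$, where $\sigma^2$ is the variance. A server that always proceeds after hearing from $99\%$ of its data holders violates the first condition, and violates the second when $\epsilon$ is small. This paper asks how many rounds such a server needs.

We allow a set of $p=\rho n$ components to be missing in each round. Some components may never respond, so stationarity of the full objective is generally out of reach; \citet{su2023} determine the resulting error floor under bounded dissimilarity. Fault-tolerant optimization suggests a weaker goal, which is to optimize an objective formed from most of the components \citep{su2015}. We ask for an $\epsilon$-stationary point of the average of at least $(1-\beta)n$ components chosen by the method, where $2\rho\leq\beta\leq1/8$. This is easy if the missing set never changes. It is also easy if all absences are short, because stored gradients can replace the missing ones \citep{gu2021}. We assume neither.

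Let $L$ be the smoothness constant and let $\Delta$ bound the average initial gap of the components. For $\epsilon^2\leq L\Delta$, the answer is governed by
\[
\lambda=\rho\left(\frac{L\Delta}{\beta\epsilon^2}\right)^{1/2}
\quad\text{or}\quad
\lambda=\rho\left(\frac{L\Delta}{\beta\epsilon^2}\right)^{2/3},
\]
under individual and average smoothness, respectively. Suppose that each missing set is chosen before the server's random draws in that round. If $\lambda$ is below a small constant, a recursive two-point estimator works without any complete snapshot. Under average smoothness it uses $O(n+\sqrt{np}\,L\Delta\epsilon^{-2})$ evaluations (Section~\ref{sec:twopoint}).

Our main result concerns larger $\lambda$, which is where every fixed $\rho$ and $\beta$ lead as $\epsilon$ decreases. If $\lambda$ exceeds a large constant and $p\geq\lambda^2$, the optimal expected number $N^*$ of rounds satisfies
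\[
2^{\Omega(\lambda)}\leq N^*\leq\frac{L\Delta}{\epsilon^2}\,2^{O(\lambda)}.
\]
Thus the weaker goal has no error floor, but its cost is $\exp(\Theta(1/\epsilon))$ under individual smoothness and $\exp(\Theta(\epsilon^{-4/3}))$ under average smoothness. The upper bound runs several copies of a stored-gradient method at different speeds (Section~\ref{sec:scales}). The lower bound covers all randomized first-order methods, even if the schedule is known and responses are delayed instead of lost (Section~\ref{sec:lower}). Appendix~\ref{app:small} treats $p<\lambda^2$ under individual smoothness.

The exponential cost does not come from changing the objective. In our hard instances, all component gradients agree at every approximate stationary point of every permitted reweighting. On instances with this redundancy, both bounds apply to the ordinary target $\E\norm{\nabla f(\hat x)}^2\leq\epsilon^2$. In comparison, \citet{liu2021} obtain exact convergence from any $n-p$ responses per round under redundancy, strong convexity, and a missing fraction below the inverse condition number. The results of \citet{su2015} concern scalar convex functions.

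Several of our tools have earlier sources. Stored gradients go back to \citet{blatt2007}. Averaging over dyadic time scales is used in selective prediction \citep{drucker2013,qiao2019}. The lower bound uses a chain of thresholded coordinates, a random embedding, and a bounded change of variables, following \citet{woodworth2016} and \citet{carmon2020}. Its new ingredient is a nested system of shortcuts, each held by components that are missing exactly when the shortcut would help.

\section{Problem Setting}
\label{sec:setting}

The objective is $f(x)=n^{-1}\sum_{i=1}^nf_i(x)$, with differentiable components on $\R^d$. We write $[n]=\{1,\ldots,n\}$ and $(u)_+=\max\{u,0\}$.

\begin{assumption}[Lower boundedness of the components]
\label{ass:lower}
At the initial point $x_0$, we have $n^{-1}\sum_{i=1}^n(f_i(x_0)-\inf f_i)\leq\Delta$.
\end{assumption}

This is stronger than a bound on $f(x_0)-\inf f$, which would not control the partial averages. It holds for nonnegative losses with $f(x_0)\leq\Delta$.

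\begin{assumption}[Smoothness]
\label{ass:smooth}
One of the following holds for all $x,y$, and defines an exponent $\nu$:
\begin{align*}
\text{individual smoothness }(\nu=1):&\quad
\max_i\norm{\nabla f_i(x)-\nabla f_i(y)}\leq L\norm{x-y};\\
\text{average smoothness }(\nu=1/2):&\quad
\frac1n\sum_{i=1}^n\norm{\nabla f_i(x)-\nabla f_i(y)}^2\leq L^2\norm{x-y}^2.
\end{align*}
\end{assumption}

The first condition implies the second. In either case, every $J\subseteq[n]$ satisfies
\begin{equation}
\frac1n\sum_{i\in J}\norm{\nabla f_i(x)-\nabla f_i(y)}
\leq\left(\frac{|J|}{n}\right)^{\nu}L\norm{x-y},
\label{eq:subset}
\end{equation}
using Cauchy--Schwarz when $\nu=1/2$.

Throughout, $p$ and $q$ are positive integers with $2p\leq q\leq n/8$, and $0<\epsilon^2\leq L\Delta$. Define
\begin{equation}
\rho=\frac pn,\qquad\beta=\frac qn,\qquad
\Gamma=\frac{L\Delta}{\epsilon^2},\qquad
\lambda=\rho\left(\frac\Gamma\beta\right)^{1/(1+\nu)}.
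\label{eq:parameters}
\end{equation}
A weight vector $w\in[0,1]^n$ is \emph{admissible} if $\sum_i(1-w_i)\leq q$. Let $f_w=\sum_iw_if_i/\sum_iw_i$, and write $f_S$ when $w$ is the indicator of $S$. A method must output a point $\hat x$ and an admissible $w$ with
\begin{equation}
\E\norm{\nabla f_w(\hat x)}^2\leq\epsilon^2.
\label{eq:target}
\end{equation}
Our methods output sets, while our lower bounds allow all admissible weights.

We call an instance \emph{redundant} if $\nabla f_1(x)=\cdots=\nabla f_n(x)$ whenever $\norm{\nabla f_w(x)}<2\epsilon$ for some admissible $w$. The upper bounds for \eqref{eq:target} do not require redundancy.

\subsection{Rounds with missing components}

In round $t=1,2,\ldots$, the server may send each component one task, which is a list of at most $K$ points. The components in a set $\M_t$, with $|\M_t|\leq p$, return nothing. Every other component returns its value and gradient at all points of its task. The server sees who has answered.

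A schedule $(\M_t)$ is \emph{fixed} if it is chosen before the run. It is \emph{predictable} if each $\M_t$ is chosen before the server's fresh random draws in round $t$. A predictable schedule may depend on the instance and the whole history. Whether a sampled task returns still depends on the sampled index.

For given parameters and $K$, let $N^*$ be the infimum, over randomized methods, of the worst-case expected number of rounds. A method must satisfy \eqref{eq:target} in every dimension, on every instance obeying Assumptions~\ref{ass:lower} and~\ref{ass:smooth}, and under every predictable schedule.

\subsection{The descent inequalities}

Our methods remove components as they proceed. The usual descent estimates, such as Lemma~1 of \citet{jiang2026}, survive these removals.

\begin{lemma}
\label{lem:descent}
Let Assumptions~\ref{ass:lower} and~\ref{ass:smooth} hold. Let $S_0\supseteq\cdots\supseteq S_{T-1}$ and $g_t=n^{-1}\sum_{i\in S_t}\nabla f_i(x_t)$. If $x_{t+1}=x_t-\eta v_t$, then
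\begin{equation}
\sum_{t<T}\norm{g_t}^2\leq\frac{2\Delta}\eta-(1-L\eta)\sum_{t<T}\norm{v_t}^2+\sum_{t<T}\norm{v_t-g_t}^2.
\label{eq:descent}
\end{equation}
If instead $x_{t+1}=x_t-\eta v_t/\norm{v_t}$, with $0/0=0$, then
\begin{equation}
\sum_{t<T}\norm{v_t}\leq\frac\Delta\eta+\frac{L\eta T}2+\sum_{t<T}\norm{v_t-g_t}.
\label{eq:normalized}
\end{equation}
\end{lemma}

\begin{proof}
Let $V_t=n^{-1}\sum_{i\in S_t}(f_i-\inf f_i)$. Since $0\leq V_{t+1}\leq V_t$,
\[
\sum_{t<T}\bigl(V_t(x_t)-V_t(x_{t+1})\bigr)\leq V_0(x_0)\leq\Delta.
\]
Each $V_t$ is $L$-smooth by \eqref{eq:subset}. For the first update, the $t$th summand is therefore at least
\[
\eta\inner{g_t}{v_t}-\frac{L\eta^2}2\norm{v_t}^2
=\frac\eta2\left(\norm{g_t}^2+(1-L\eta)\norm{v_t}^2-\norm{v_t-g_t}^2\right).
\]
For the second, it is at least $\eta\norm{v_t}-\eta\norm{v_t-g_t}-L\eta^2/2$. Summation gives both claims.
\end{proof}

\section{Variance Reduction with Incomplete Snapshots}
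\label{sec:twopoint}

We begin with small $\lambda$. In this range the server can afford to discard every component that misses a snapshot.

\subsection{The proposed method}

The method keeps a set $S$ of retained components and requests a snapshot every $h$ updates. At any other update, it draws $h$ independent uniform indices $i_1,\ldots,i_h$ from $[n]$ and forms
\begin{equation}
\delta_t=\frac1h\sum_{l=1}^h\ind_{\{i_l\in S,\ i_l\text{ answers}\}}
\bigl(\nabla f_{i_l}(x_t)-\nabla f_{i_l}(x_{t-1})\bigr).
\label{eq:correction}
\end{equation}

\begin{algorithm}[H]
\caption{Recursive variance reduction with incomplete snapshots}
\label{alg:twopoint}
\begin{algorithmic}[1]
\Require Initial point $x_0$, parameters $T,h,\eta$
\State Set $S=[n]$.
\For{$t=0,\ldots,T-1$}
  \If{$h$ divides $t$}
    \State Send $x_t$ to all of $S$, and remove from $S$ the components that do not answer.
    \State Set $v_t=n^{-1}\sum_{i\in S}\nabla f_i(x_t)$.
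  \Else
    \State Send $(x_{t-1},x_t)$ to the sampled members of $S$, and set $v_t=v_{t-1}+\delta_t$.
  \EndIf
  \State Set $S_t=S$ and $x_{t+1}=x_t-\eta v_t$.
\EndFor
\State Return $(x_t,S_t)$ for a uniformly random $t\in\{0,\ldots,T-1\}$.
\end{algorithmic}
\end{algorithm}

\subsection{Convergence guarantee}

\begin{theorem}
\label{thm:twopoint}
Let Assumptions~\ref{ass:lower} and~\ref{ass:smooth} hold, with a predictable schedule, $K\geq2$, and $\lambda\leq1/11$. Set $h=\lceil\rho^{-\nu}\rceil$, $\eta=1/(4L)$, and $T=\lceil16\Gamma\rceil$. Then Algorithm~\ref{alg:twopoint} satisfies \eqref{eq:target} after $T$ rounds. The number of issued gradient evaluations is
\[
O\bigl(n+\Gamma(n\rho^\nu+\rho^{-\nu})\bigr),
\]
which is $O(n+\sqrt{np}\,\Gamma)$ for $\nu=1/2$.
\end{theorem}

\begin{remark}
The last order is that of Theorem~5 in \citet{jiang2026}. There, $p$ counts unfinished corrections, snapshots are complete, and the target is $f$. Here $p$ components may be missing in every round, snapshots included, and the target is \eqref{eq:target}.
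\end{remark}

\subsection{Proof of Theorem~\ref{thm:twopoint}}

Since $T\leq17\Gamma$, there are at most $1+17\Gamma\rho^\nu$ snapshots. Each removes at most $p$ components, for a total of at most
\[
p+17n\Gamma\rho^{1+\nu}=p+17q\lambda^{1+\nu}\leq q.
\]
The evaluation count is at most $n(1+17\Gamma\rho^\nu)+2hT$, as claimed.

Consider an update $j$ between snapshots. Conditioning on the history and the missing set of that round gives
\[
\delta_j=g_j-g_{j-1}-b_j+\zeta_j.
\]
Here $b_j$ is the contribution of the missing members of $S$ to $g_j-g_{j-1}$, so $\norm{b_j}\leq\rho^\nu L\eta\norm{v_{j-1}}$ by \eqref{eq:subset}. The sampling error $\zeta_j$ has conditional mean zero and conditional second moment at most $L^2\eta^2\norm{v_{j-1}}^2/h$.

If $r$ is the last snapshot up to update $t$, then $v_r=g_r$ and $v_t-g_t=\sum_{j=r+1}^t(\zeta_j-b_j)$. Orthogonality of the $\zeta_j$ and Cauchy--Schwarz for the $b_j$ yield
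\[
\E\norm{v_t-g_t}^2\leq2\left(\frac1h+(h-1)\rho^{2\nu}\right)L^2\eta^2\sum_{j=r+1}^t\E\norm{v_{j-1}}^2.
\]
Each $j$ occurs for at most $h-1$ values of $t$, and $(h-1)\rho^\nu\leq1$. Hence
\[
\sum_{t<T}\E\norm{v_t-g_t}^2\leq4L^2\eta^2\sum_{t<T}\E\norm{v_t}^2.
\]
As $1-L\eta-4L^2\eta^2>0$, inequality \eqref{eq:descent} gives $T^{-1}\sum_t\E\norm{g_t}^2\leq8L\Delta/T\leq\epsilon^2/2$. Finally, $\nabla f_{S_t}(x_t)=(n/|S_t|)g_t$ and $(n/|S_t|)^2\leq(8/7)^2<2$. \qed

\section{Arbitrary Accuracy through Several Time Scales}
\label{sec:scales}

For large $\lambda$, Algorithm~\ref{alg:twopoint} may discard too many components. Only absences of an intermediate length are responsible. Short absences can be covered by stored gradients, and very long ones are too few to exhaust the removal budget. Which lengths are intermediate depends on the speed of the method. We run many speeds at once and show that no schedule can obstruct all of them.

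\subsection{The proposed method}

There are $k$ copies, indexed by $j=0,\ldots,k-1$. In each round, the server sends the current points of all copies to every component as one task. Copy $j$ divides the rounds into \emph{steps} of $2^j$ rounds, and the steps into \emph{runs} of $T$ steps. Every run starts afresh from $x_0$.

Within a run, a component is \emph{absent} at a step if it misses all rounds of that step. Let $S_0$ consist of the components that are not absent at step $0$. For $i\in S_0$, let $\tau_{i,t}$ be the number of consecutive steps, ending at step $t$, at which $i$ is absent. The server then knows $\nabla f_i(x_{t-\tau_{i,t}})$. For $t\geq1$, put $S_t=\{i\in S_{t-1}:\tau_{i,t}<h\}$. Define
\begin{equation}
v_t=\frac1n\sum_{i\in S_t}\nabla f_i(x_{t-\tau_{i,t}}),\qquad
\bar\tau_t=\frac1n\sum_{i\in S_t}\tau_{i,t},\qquad
e_t=L\eta h\left(\frac{\bar\tau_t}h\right)^{\nu}.
\label{eq:stored}
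\end{equation}

\begin{algorithm}[H]
\caption{One run of copy $j$; all $k$ copies repeat their runs concurrently}
\label{alg:scales}
\begin{algorithmic}[1]
\Require Initial point $x_0$, parameters $T,h,\eta$
\For{$t=0,\ldots,T-1$}
  \State Include $x_t$ in the tasks of the next $2^j$ rounds.
  \State Form $S_t$, and compute $v_t$ and $e_t$ by \eqref{eq:stored}.
  \If{$|S_t|\geq n-q$ and $\norm{v_t}+e_t\leq7\epsilon/8$}
    \State Stop all copies and return $(x_t,S_t)$.
  \EndIf
  \State Set $x_{t+1}=x_t-\eta v_t/\norm{v_t}$.
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Convergence guarantee}

We allow $3p/2$ missing components in the next theorem, because the corollary needs this slack.

\begin{theorem}
\label{thm:scales}
Let Assumptions~\ref{ass:lower} and~\ref{ass:smooth} hold, and set
\[
k=\lceil132\lambda\rceil,\qquad\gamma=\frac{6\rho}k,\qquad
h=\lceil\gamma^{-\nu}\rceil,\qquad\eta=\frac\epsilon{9L},\qquad T=\lceil24\Gamma\rceil.
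\]
Suppose that $K\geq k$ and that at most $3p/2$ components are missing in each round. The missing sets may depend on everything, including the current tasks. Then Algorithm~\ref{alg:scales} stops within
\[
N=2^{k-1}T\leq25\,\Gamma\,2^{132\lambda}
\]
rounds. Its output $(\hat x,S)$ satisfies $|S|\geq n-q$ and $\norm{\nabla f_S(\hat x)}\leq\epsilon$.
\end{theorem}

\begin{corollary}[Single-point tasks]
\label{cor:single}
Under Assumptions~\ref{ass:lower} and~\ref{ass:smooth} and a predictable schedule, the same output guarantee can be achieved with $K=1$ in at most $3k^2N$ expected rounds.
\end{corollary}

\subsection{Estimation error}

The quantity $e_t$ is computed from the response pattern alone. It certifies the error of $v_t$.

\begin{lemma}
\label{lem:certificate}
In every run, $\norm{v_t-g_t}\leq e_t$, where $g_t=n^{-1}\sum_{i\in S_t}\nabla f_i(x_t)$.
\end{lemma}

\begin{proof}
Let $J_l=\{i\in S_t:\tau_{i,t}\geq l\}$, which is empty for $l>t$ or $l\geq h$. Telescoping each component gives
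\[
g_t-v_t=\sum_{l=1}^h\frac1n\sum_{i\in J_l}\bigl(\nabla f_i(x_{t-l+1})-\nabla f_i(x_{t-l})\bigr).
\]
By \eqref{eq:subset}, its norm is at most $L\eta\sum_{l=1}^h(|J_l|/n)^\nu$. The claim follows from concavity and $\sum_l|J_l|/n=\bar\tau_t$.
\end{proof}

\begin{lemma}
\label{lem:goodrun}
In the setting of Theorem~\ref{thm:scales}, suppose that $N$ rounds are completed without stopping. Then some run of some copy satisfies
\begin{equation}
|S_0\setminus S_{T-1}|\leq\frac{n\gamma T}h,\qquad
\frac1T\sum_{t<T}\bar\tau_t\leq\gamma h.
\label{eq:goodrun}
\end{equation}
\end{lemma}

\begin{proof}
An \emph{outage} $o$ of a component is a maximal interval of rounds in $\{1,\ldots,N\}$ during which it is missing. Let $\ell_o$ be its length. Summing over all components gives $\sum_o\ell_o\leq3pN/2$. Assign to a run of copy $j$ the cost
\[
Q=\frac1n\sum_{o\text{ starts in the run}}\min\left\{1,\frac{\ell_o}{2^jh}\right\}^2.
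\]

A member of $S_0$ answered during step $0$. Each later stretch of its absent steps therefore lies in one outage that starts in this run. An outage contains at most one such stretch, of $u\leq\ell_o/2^j$ steps. It causes a removal only if $u\geq h$. It contributes at most $1+\cdots+\min\{u,h-1\}\leq\min\{u,h\}^2$ to $n\sum_t\bar\tau_t$. Consequently,
\begin{equation}
|S_0\setminus S_{T-1}|\leq nQ,\qquad\sum_{t<T}\bar\tau_t\leq h^2Q.
\label{eq:cost}
\end{equation}

Copy $j$ completes $N/(2^jT)$ runs. Let $\bar Q_j$ be their average cost. Each outage starts in exactly one of these runs, so
\[
\sum_{j=0}^{k-1}\bar Q_j
=\frac T{nNh}\sum_o\sum_{j=0}^{k-1}\min\left\{2^jh,\frac{\ell_o^2}{2^jh}\right\}
\leq\frac{4T}{nNh}\sum_o\ell_o\leq\frac{6\rho T}h.
\]
For the first inequality, split the inner sum at $2^jh=\ell_o$ into two geometric sums, each at most $2\ell_o$. Thus some run has $Q\leq\gamma T/h$, and \eqref{eq:cost} gives \eqref{eq:goodrun}.
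\end{proof}

\subsection{Proof of Theorem~\ref{thm:scales}}

If the test succeeds, Lemma~\ref{lem:certificate} gives $\norm{\nabla f_{S_t}(x_t)}\leq\frac87(\norm{v_t}+e_t)\leq\epsilon$. It remains to show that the test succeeds in time.

Suppose that it fails throughout the first $N$ rounds, and take the run from Lemma~\ref{lem:goodrun}. Since $\gamma<1$, we have $1\leq h\gamma^\nu\leq2$. Also, $6\lambda/k\leq1/22$ and $22^{3/2}>100$. At every step of this run,
\[
n-|S_t|\leq\frac{3p}2+25n\Gamma\gamma^{1+\nu}
\leq\frac{3q}4+25q\left(\frac{6\lambda}k\right)^{1+\nu}\leq q.
\]
Concavity and \eqref{eq:goodrun} give $T^{-1}\sum_te_t\leq L\eta h\gamma^\nu\leq2L\eta$. By \eqref{eq:normalized} and Lemma~\ref{lem:certificate},
\[
\frac1T\sum_{t<T}(\norm{v_t}+e_t)
\leq\frac\Delta{\eta T}+\frac{9L\eta}2
\leq\frac{3\epsilon}8+\frac\epsilon2=\frac{7\epsilon}8.
\]
The test therefore succeeds at some step, a contradiction. \qed

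\begin{proof}[Proof of Corollary~\ref{cor:single}]
We simulate each round of Algorithm~\ref{alg:scales}. First send its $k$ points to all components, one point per round. The number $Y$ of unanswered component--point pairs is then at most $kp$. While more than $3p/2$ components have an unanswered point, draw one of the $k$ points uniformly and send it to all components. When this loop ends, treat the incomplete components as missing in the simulated round.

In every round of the loop, at least $p/2$ incomplete components lie outside the missing set. That set is chosen before the draw, so $Y$ decreases by at least $p/(2k)$ in conditional expectation. Since $Y\geq0$, the loop lasts at most $2k^2$ rounds in expectation, whatever the history. Each simulated round thus costs at most $k+2k^2\leq3k^2$ expected rounds. Theorem~\ref{thm:scales} bounds their number by $N$.
\end{proof}

\section{The Necessary Cost of Missing Feedback}
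\label{sec:lower}

We now show that the exponent in Theorem~\ref{thm:scales} is optimal up to a constant factor when $p\geq\lambda^2$.

\subsection{Complexity lower bound}

\begin{theorem}
\label{thm:lower}
There is a universal $c>0$ such that the following holds for both values of $\nu$. Let $\sigma\in(0,\infty]$, and suppose that
\begin{equation}
k=\left\lfloor c\min\left\{\lambda,\ \sqrt p,\ \frac{\rho\sigma}{\epsilon\sqrt\beta}\right\}\right\rfloor\geq1.
\label{eq:depth}
\end{equation}
There is a fixed schedule such that, for every $K$ and every randomized method that may know this schedule, some instance in dimension $O(\Gamma^4\log(nK))$ has these properties.
\begin{enumerate}
\item[(i)] It satisfies Assumptions~\ref{ass:lower} and~\ref{ass:smooth}, is redundant, and obeys $n^{-1}\sum_i\norm{\nabla f_i(x)-\nabla f(x)}^2\leq\sigma^2$ for all $x$.
\item[(ii)] With probability at most $1/4$, the method stops in fewer than $2^k$ rounds at a point $\hat x$ with $\norm{\nabla f_w(\hat x)}<2\epsilon$ for some admissible $w$.
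\end{enumerate}
This remains true if each component answers all of its earlier tasks as soon as it is available again.
\end{theorem}

\begin{corollary}
\label{cor:main}
There are universal $c_1,C_1>0$ such that, if $\lambda\geq C_1$ and $p\geq\lambda^2$, then for every $K\geq1$,
\[
2^{c_1\lambda}\leq N^*\leq\Gamma\,2^{C_1\lambda}.
\]
The same bounds hold for the ordinary target $\E\norm{\nabla f(\hat x)}^2\leq\epsilon^2$ on redundant instances.
\end{corollary}

\begin{remark}[Tolerable missing fraction]
Let $\epsilon\to0$ with $L,\Delta,\beta$ fixed and $p\geq\lambda^2$. By Corollaries~\ref{cor:single} and~\ref{cor:main}, $N^*$ is polynomial in $1/\epsilon$ exactly when $\lambda=O(\log(1/\epsilon))$. This means $\rho=O(\epsilon\log(1/\epsilon))$ under individual smoothness, and $\rho=O(\epsilon^{4/3}\log(1/\epsilon))$ under average smoothness.
\end{remark}

\begin{remark}[Bounded variance]
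With $L,\Delta,\rho,\beta$ fixed and $p\geq\lambda^2$, a fixed variance bound $\sigma^2>0$ leaves the complexity at $\exp(\Theta(1/\epsilon))$ under individual smoothness. Under average smoothness with such a bound, our results only place $\log N^*$ between the orders $\epsilon^{-1}$ and $\epsilon^{-4/3}$.
\end{remark}

\subsection{The hard instance}

Below, $C$ denotes universal constants. We take $c\leq1/4$ and define
\[
s=\lfloor p/k\rfloor\geq16k,\qquad m=\lceil128q/s\rceil\geq256k,\qquad P=2^{k+1}-2.
\]

\paragraph{The schedule.}
Define strings of parentheses by letting $W_0$ be empty and $W_{j+1}=\texttt{(}W_jW_j\texttt{)}$. The string $W_k$ has $P$ positions. Its matched pairs are the $2^k-1$ nodes of a complete binary tree. For a node $\alpha$, let $\alpha^-<\alpha^+$ be its two positions. Let $Z_\alpha$ be the four positions of its children, or the empty set for a leaf. Each node has a set $B_\alpha\subseteq[n]$ of $s$ \emph{owners}, and
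\begin{equation}
\M_t=\bigcup\{B_\alpha:\alpha^-\leq t\leq\alpha^+\}.
\label{eq:schedule}
\end{equation}
The nesting depth is $k$, so $|\M_t|\leq ks\leq p$. We choose the owners so that a reweighting can suppress only a few owner sets.

\begin{lemma}
\label{lem:owners}
The sets $B_\alpha$ can be chosen so that, for every admissible $w$, fewer than $m$ of the numbers
\[
a_\alpha(w)=\frac ns\cdot\frac{\sum_{i\in B_\alpha}w_i}{\sum_iw_i}\in[0,8/7]
\]
are below $1/4$.
\end{lemma}

\begin{proof}
Draw the $B_\alpha$ as independent uniform $s$-subsets of $[8q]$. Fix $J\subseteq[8q]$ with $|J|\leq2q$. In sampling without replacement, the sampled proportion exceeds its mean by $\theta$ or more with probability at most $e^{-2s\theta^2}$ \citep{hoeffding1963}. Thus $|B_\alpha\cap J|\geq s/2$ has probability at most $e^{-s/8}$. The probability that this occurs for some $J$ and $m$ distinct nodes is at most
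\begin{equation}
2^{8q}\,2^{km}e^{-sm/8}\leq2^{8q}e^{-sm/16}<1.
\label{eq:union}
\end{equation}
Fix sets for which it does not occur. For admissible $w$, the set $J=\{i\leq8q:w_i<1/2\}$ has at most $2q$ elements. Every node with $|B_\alpha\cap J|<s/2$ has $a_\alpha(w)\geq1/4$.
\end{proof}

\paragraph{The chain and its shortcuts.}
Fix smooth nondecreasing functions $\Psi$ and $\Phi$ as follows. The function $\Psi$ is $0$ on $(-\infty,1/2]$ and $1$ on $[1,\infty)$. The function $\Phi$ is nonnegative, has a compactly supported derivative, and satisfies
\begin{equation}
\Phi'(u)\geq u+11\qquad\text{for all }u\leq3.
\label{eq:push}
\end{equation}
Choose $A\geq1$ with $|u|\Psi'(u)\Phi(u')+|u'|\Phi'(u')\leq A$ for all $u,u'$. Set
\[
\Lambda=16A,\qquad R=2\sqrt{\Lambda m},\qquad\chi(u)=1-\Psi(2u/R).
\]
For $y\in\R^P$, with the convention $y_0=1$, define
\begin{align*}
G_0(y)&=-\sum_{z=1}^P\Psi(y_{z-1})\Phi(y_z),\\
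G_\alpha(y)&=\Lambda^2(y_{\alpha^-}-y_{\alpha^+}-1)_+^2+\Lambda\sum_{z\in Z_\alpha}(y_z-1/4)_+^2.
\end{align*}
We call the summands of $G_0$ \emph{links}. The first term of $G_\alpha$ is a \emph{shortcut} across the pair $\alpha$. Its other terms are \emph{penalties} for entering that pair. For coefficients $a_\alpha\geq0$, let
\begin{equation}
G^a(y)=G_0(y)-\Lambda(y_P-1/2)_+^2+\chi(y_P)\sum_\alpha a_\alpha G_\alpha(y).
\label{eq:hard}
\end{equation}
The second term drives the last coordinate upward once it is active, and the cutoff $\chi$ then removes the dependence on $a$. This will give redundancy.

\paragraph{The embedding.}
Fix a smooth $\omega$ with $\omega(u)=u$ on $[0,1]$, $0\leq\omega'\leq1$, and $\omega'=0$ on $[2,\infty)$. Let $\phi(x)=R\,\omega(\norm x/R)\,x/\norm x$, with $\phi(0)=0$. This map is the identity for $\norm x\leq R$ and is bounded by $2R$. Its Jacobian is symmetric, has norm at most one, and is $(C/R)$-Lipschitz.

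Let $U$ have unit columns $u_1,\ldots,u_P\in\R^d$ with
\begin{equation}
|\inner{u_z}{u_{z'}}|\leq\delta:=c_0R^{-4}\qquad(z\neq z'),
\label{eq:coherence}
\end{equation}
where $c_0$ is a sufficiently small universal constant. Define
\[
y(x)=U^\top\phi(x),\qquad F^a(x)=\tfrac12\norm x^2+G^a(y(x)).
\]
Component $F_i$ is $F^a$ with $a_\alpha=(n/s)\ind_{\{i\in B_\alpha\}}$. Since $F^a$ is affine in $a$, the weighted average $F_w$ equals $F^{a(w)}$. We write $F$ for the uniform average.

\subsection{Regularity and stationary points}

Any set of at most $1/\delta$ columns of $U$ has a Gram matrix of norm at most $2$, by \eqref{eq:coherence}. For $\theta\in\{1/4,1/2\}$, it follows that
\begin{equation}
|\{z\in[P]:|y_z(x)|>\theta\}|\leq2\norm{\phi(x)}^2/\theta^2\leq128R^2.
\label{eq:sparse}
\end{equation}
Otherwise, $\lfloor2\norm{\phi(x)}^2/\theta^2\rfloor+1\leq1/\delta$ such coordinates would violate the Gram bound.

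\begin{lemma}
\label{lem:regular}
Under \eqref{eq:coherence}, the family $(F_i)$ satisfies Assumption~\ref{ass:smooth} with constant $C(n/s)^\nu$, for both values of $\nu$. Moreover, for all $i$ and $x$,
\[
F_i(0)-\inf F_i\leq Cm,\qquad
\frac1n\sum_i\norm{\nabla F_i(x)-\nabla F(x)}^2\leq\frac{Cmn}s.
\]
If $0\leq a_\alpha\leq m$ for all nodes, then $\norm{\nabla G^a(y(x))}_1\leq CR^4$.
\end{lemma}

\begin{proof}
We have $F_i(0)\leq0$, $G_\alpha\geq0$, and $|y_P|\leq2R$. By \eqref{eq:sparse}, at most $CR^2$ links are nonzero, and each is bounded. Hence $F_i\geq-CR^2\geq-Cm$.

Fix two points $x,x'$. Except for the first link, delete every link, shortcut, and penalty whose coordinates lie in $[-1/4,1/4]$ at both points. The deleted terms and their gradients vanish at both points. Each term has at most two coordinates, and each coordinate occurs in at most four terms. By \eqref{eq:sparse}, the remaining terms and $y_P$ involve a set $I$ of at most $CR^2\leq1/\delta$ coordinates. The corresponding submatrix $U_I$ has norm at most $\sqrt2$. It therefore suffices to estimate the reduced functions on the ball of radius $3R$ in $\R^I$. We keep their names.

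The first two terms of \eqref{eq:hard} have a $C$-Lipschitz gradient, of norm at most $CR$ on this ball. For the last term, put $E_i=\sum_{\alpha:i\in B_\alpha}G_\alpha$. Each coordinate occurs in at most two of the functions $G_\alpha$. Therefore,
\begin{align*}
\norm{\nabla E_i(y)-\nabla E_i(y')}^2&\leq2\sum_{\alpha:i\in B_\alpha}\norm{\nabla G_\alpha(y)-\nabla G_\alpha(y')}^2,\\
\sum_\alpha\norm{\nabla G_\alpha(y)-\nabla G_\alpha(y')}^2&\leq C\norm{y-y'}^2.
\end{align*}
Measure families indexed by $i$ either by their maximum or by their root mean square. Then $(\nabla E_i)$ is $\ell$-Lipschitz, with $\ell=C$ in the first norm. In the second norm, $\ell=C\sqrt{s/n}$, because each node has $s$ owners.

Both $E_i$ and $\nabla E_i$ vanish at zero. On the ball, $(\nabla E_i)$ is thus bounded by $CR\ell$, while $(E_i)$ is $CR\ell$-Lipschitz and bounded by $CR^2\ell$. Since $|\chi'|\leq C/R$ and $|\chi''|\leq C/R^2$, the product rule shows that $(\nabla(\chi E_i))$ is bounded by $CR\ell$ and is $C\ell$-Lipschitz. The Jacobian bounds for $\phi$ preserve these orders under composition with $U_I^\top\phi$. The same holds for the first two terms of \eqref{eq:hard}.

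Multiplication by $n/s$ gives the smoothness constants. Only the last term of \eqref{eq:hard} depends on $i$, so the variance is at most $C(n/s)^2R^2(s/n)\leq Cmn/s$.

Finally, apply the same estimates to $\sum_\alpha a_\alpha G_\alpha$, with $\ell=Cm$. The vector $\nabla G^a(y(x))$ is supported on $I$ and has Euclidean norm at most $CRm$. Its $\ell_1$ norm is at most $CR^2m\leq CR^4$.
\end{proof}

The constants in Lemma~\ref{lem:regular} do not grow when $c_0$ decreases. We choose $c_0$ so that its last bound gives $\delta\norm{\nabla G^a}_1\leq1/2$.

The initial gap is only $O(m)$, although the chain has $P$ links. The next lemma shows that every approximate stationary point must nevertheless reach the end of the chain.

\begin{lemma}
\label{lem:stationary}
Assume \eqref{eq:coherence}. Suppose that $0\leq a_\alpha\leq m$ for all nodes, and that fewer than $m$ nodes have $a_\alpha<1/4$. If $y_P(x)\leq R/2$, then $\norm{\nabla F^a(x)}\geq1/2$.
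\end{lemma}

\begin{proof}
Write $G=G^a$, $\xi=\phi(x)$, and $y=y(x)$. Suppose that $\norm{\nabla F^a(x)}<1/2$. We use three facts. First, the choice of $c_0$ gives
\begin{equation}
|\inner{u_z}{U\nabla G}-\partial_zG|\leq1/2.
\label{eq:cross}
\end{equation}
Second, the definition of $A$, applied to each link, gives
\begin{equation}
\sum_{z=1}^P|y_z\partial_zG_0|\leq A\bigl(1+|\{z\in[P]:y_z>1/2\}|\bigr).
\label{eq:links}
\end{equation}
Third, every term of \eqref{eq:hard} is nonincreasing in $y_P$, so
\begin{equation}
\partial_PG\leq-2\Lambda(y_P-1/2)\leq-\Lambda y_P\qquad\text{if }y_P\geq1.
\label{eq:last}
\end{equation}

\emph{Case 1: $\norm x\leq R$.}
Here $\nabla F^a(x)=x+U\nabla G$. By \eqref{eq:cross},
\[
D_z:=y_z+\partial_zG>-1\qquad\text{for every }z.
\]
Inequality \eqref{eq:last} then forces $y_P<1$. In particular, $\chi=1$ near $y_P$.

Call a node \emph{open} if it is the root or if its parent's coefficient is at most $1/\Lambda$. We prove by induction on height that
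\begin{equation}
\alpha\text{ open and }y_{\alpha^--1}\geq1\quad\Longrightarrow\quad y_{\alpha^+}\geq1.
\label{eq:propagate}
\end{equation}
Let $\pi=2a_\alpha\Lambda^2(y_{\alpha^-}-y_{\alpha^+}-1)_+$. Since $\alpha$ is open, the parent's penalty contributes at most $2(y_z)_+$ to $D_z$ for $z\in\{\alpha^-,\alpha^+\}$. Dropping nonpositive terms gives
\begin{align*}
D_{\alpha^-}&\leq y_{\alpha^-}+2(y_{\alpha^-})_+-\Phi'(y_{\alpha^-})+\pi,\\
D_{\alpha^+}&\leq y_{\alpha^+}+2(y_{\alpha^+})_+-\Psi(y_{\alpha^+-1})\Phi'(y_{\alpha^+})-\pi.
\end{align*}
Assume that $y_{\alpha^+}<1$. The second line gives $\pi<4$. If $y_{\alpha^-}\leq3$, the first line and \eqref{eq:push} give $D_{\alpha^-}<6-11+4=-1$, which is impossible. Thus $y_{\alpha^-}>3$. It follows that $2a_\alpha\Lambda^2\leq\pi<4$, and so $a_\alpha\leq1/\Lambda$.

The children of $\alpha$ are therefore open. Applying \eqref{eq:propagate} to the left child and then to the right child gives $y_{\alpha^+-1}\geq1$. For a leaf this holds directly, since $\alpha^+-1=\alpha^-$. Now \eqref{eq:push} gives $D_{\alpha^+}\leq2-11$, which is again impossible. This proves \eqref{eq:propagate}. At the root it yields $y_P\geq1$, a contradiction.

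\emph{Case 2: $\norm x>R$, and either $y_P<1$ or $\norm x\geq2R$.}
The radial derivative is
\begin{equation}
\inner{\nabla F^a(x)}{\frac x{\norm x}}=\norm x+\omega'(\norm x/R)\frac{\inner y{\nabla G}}{\norm\xi},
\qquad\norm\xi\geq R.
\label{eq:radial}
\end{equation}
For $\norm x\geq2R$, it equals $\norm x>1/2$. Suppose instead that $y_P<1$, so that $\chi=1$ near $y_P$. Shortcuts and penalties contribute nonnegatively to $\inner y{\nabla G}$. If $a_\alpha\geq1/4$, each $z\in Z_\alpha$ with $y_z>1/2$ contributes at least $\Lambda/16=A$ through its penalty. This cancels its share of \eqref{eq:links}. At most $2+4(m-1)$ positions are not covered in this way. The second term of \eqref{eq:hard} contributes at least $-\Lambda$. Hence
\[
\inner y{\nabla G}\geq-4Am-\Lambda\geq-2\Lambda m=-R^2/2.
\]
The derivative \eqref{eq:radial} is then at least $R/2>1/2$, a contradiction.

\emph{Case 3: $R<\norm x<2R$ and $1\leq y_P\leq R/2$.}
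The vector $e=u_P-y_P\xi/\norm\xi^2$ is orthogonal to $x$ and has norm at most one. The Jacobian of $\phi$ multiplies it by $\kappa=\norm\xi/\norm x\geq1/2$. By \eqref{eq:cross},
\[
\frac1\kappa\inner{\nabla F^a(x)}e
\leq\frac12+\left(1-\frac{y_P^2}{\norm\xi^2}\right)\partial_PG
-\frac{y_P}{\norm\xi^2}\sum_{z<P}y_z\partial_zG.
\]
Shortcuts and penalties contribute nonnegatively to the last sum. This includes the root shortcut, which is nonzero only if $y_1>y_P+1>0$. By \eqref{eq:links} and \eqref{eq:sparse}, the sum is at least $-A(1+8\norm\xi^2)\geq-9A\norm\xi^2$. Using \eqref{eq:last} and $y_P\leq\norm\xi/2$, we obtain
\[
\frac1\kappa\inner{\nabla F^a(x)}e\leq\frac12-12Ay_P+9Ay_P\leq-\frac52.
\]
This is the final contradiction.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\paragraph{Scaling.}
Let $L_0=C(n/s)^\nu$ be the smoothness constant in Lemma~\ref{lem:regular}. Take $x_0=0$, $\mu=4\epsilon L_0/L$, and
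\[
f_i(x)=4\epsilon\mu\,F_i(x/\mu).
\]
Assumption~\ref{ass:smooth} then holds with constant $L$. Since $n/s\leq2k/\rho$ and $m\leq258\beta k/\rho$, Lemma~\ref{lem:regular} gives
\begin{align*}
f_i(0)-\inf f_i&\leq\frac{C\epsilon^2\beta}L\left(\frac k\rho\right)^{1+\nu}=C\left(\frac k\lambda\right)^{1+\nu}\Delta,\\
\frac1n\sum_i\norm{\nabla f_i(x)-\nabla f(x)}^2&\leq\frac{C\epsilon^2\beta k^2}{\rho^2}.
\end{align*}
For small enough $c$, \eqref{eq:depth} bounds these by $\Delta$ and $\sigma^2$.

By Lemmas~\ref{lem:owners} and~\ref{lem:stationary}, every admissible $w$ satisfies
\begin{equation}
\norm{\nabla f_w(x)}<2\epsilon\quad\Longrightarrow\quad y_P(x/\mu)>R/2.
\label{eq:end}
\end{equation}
Near such a point $\chi$ vanishes, so all components coincide. The instance is therefore redundant. This proves (i) for every $U$ obeying \eqref{eq:coherence}. From now on we work in the unscaled variables.

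\paragraph{One new direction per round.}
Call $x$ \emph{$t$-flat} if $|y_z(x)|\leq1/4$ for all $z\geq t$. For $t<P$, obtain $F_i^t$ from $F_i$ by replacing $\chi$ with $1$ and deleting every term that involves a coordinate beyond $t$. This function depends on $U$ only through $u_1,\ldots,u_t$.

If $i\notin\M_t$, then $F_i$ and $F_i^t$ have the same value and gradient at every $t$-flat point. Indeed, $\chi=1$ nearby, and the deleted links, the deleted penalties, and the second term of \eqref{eq:hard} vanish with their gradients. Consider a deleted shortcut, so that $i\in B_\alpha$ and $\alpha^+>t$. Since $i\notin\M_t$, the schedule \eqref{eq:schedule} forces $\alpha^->t$. Both coordinates of this shortcut lie in $[-1/4,1/4]$, so it also vanishes nearby.

\paragraph{Random directions.}
Draw the columns of $U$ independently and uniformly from $\{\pm d^{-1/2}\}^d$. For a fixed nonzero $\xi$, Hoeffding's inequality states that
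\[
\Pr\bigl(|\inner{u_z}\xi|>\theta\bigr)\leq2\exp\bigl(-d\theta^2/(2\norm\xi^2)\bigr).
\]
Consider an auxiliary run in which all responses delivered in round $t<P$, including late ones, are computed from $F_i^t$. The points issued in round $t$ are independent of $u_t,\ldots,u_P$. So is an output produced after round $t-1$, for $t\leq P$. Let $\mathcal B$ be the event that, for some $t$, one of these points is not $t$-flat. A union bound gives
\[
\Pr(\mathcal B)\leq2P^2(nK+1)e^{-d/(128R^2)},\qquad
\Pr\bigl(\text{\eqref{eq:coherence} fails}\bigr)\leq P^2e^{-d\delta^2/2}.
\]
For $d=\lceil C\delta^{-2}\log(PnK)\rceil$, these are at most $1/8$ and $1/2$. Hence some $U$ obeys \eqref{eq:coherence} and has $\Pr(\mathcal B\mid U)\leq1/4$. Fix this $U$.

A $t$-flat point is also $t'$-flat for every $t'\geq t$. Outside $\mathcal B$, induction on $t$ therefore shows that the real and auxiliary runs agree through round $P-1$, with or without late responses. Any output produced by then has $|y_P|\leq1/4$. Since $2^k-1\leq P-1$, implication \eqref{eq:end} proves (ii).

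Finally, $k\leq m\leq258\beta\lambda/\rho\leq258\Gamma^{2/3}$. Thus $d=O(m^5\log(nK))=O(\Gamma^4\log(nK))$. \qed

\begin{proof}[Proof of Corollary~\ref{cor:main}]
The upper bound is Corollary~\ref{cor:single}. On a redundant instance, its output has $\nabla f(\hat x)=\nabla f_S(\hat x)$.

For the lower bound, use Theorem~\ref{thm:lower} with $\sigma=\infty$, so that $k=\lfloor c\lambda\rfloor$. By Markov's inequality, a method satisfying \eqref{eq:target} has $\norm{\nabla f_w(\hat x)}<2\epsilon$ with probability at least $3/4$. It must then use at least $2^k$ rounds with probability at least $1/2$. Its expected number of rounds is at least $2^{k-1}\geq2^{c\lambda/2}$ when $\lambda\geq4/c$. The instance is redundant and $w\equiv1$ is admissible, so the ordinary target is covered too.
\end{proof}

\paragraph{Interpretation.}
A bound on the number of outstanding corrections has a mild effect when snapshots are complete \citep{jiang2026}. A bound on the number of unavailable components behaves very differently. A schedule can divide its missing fraction among $k$ time scales, using $\rho/k$ on each. A share of order $\rho/\lambda$ is enough to obstruct one scale, and a much smaller share is not. The server must therefore outlast about $\lambda$ scales, which takes exponentially many rounds. This is a worst-case conclusion, and it relies on outages whose lengths span all of these scales.

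\begingroup
\footnotesize
\begin{thebibliography}{99}

\bibitem[Blatt et~al.(2007)]{blatt2007}
D.~Blatt, A.~O. Hero, and H.~Gauchman.
A convergent incremental gradient method with a constant step size.
\emph{SIAM Journal on Optimization}, 18(1):29--51, 2007.

\bibitem[Carmon et~al.(2020)]{carmon2020}
Y.~Carmon, J.~C. Duchi, O.~Hinder, and A.~Sidford.
Lower bounds for finding stationary points I.
\emph{Mathematical Programming}, 184:71--120, 2020.

\bibitem[Drucker(2013)]{drucker2013}
A.~Drucker.
High-confidence predictions under adversarial uncertainty.
\emph{ACM Transactions on Computation Theory}, 5(3), 2013.

\bibitem[Fang et~al.(2018)]{fang2018}
C.~Fang, C.~J. Li, Z.~Lin, and T.~Zhang.
SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator.
In \emph{NeurIPS}, 2018.

\bibitem[Gu et~al.(2021)]{gu2021}
X.~Gu, K.~Huang, J.~Zhang, and L.~Huang.
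Fast federated learning in the presence of arbitrary device unavailability.
In \emph{NeurIPS}, 2021.

\bibitem[Hoeffding(1963)]{hoeffding1963}
W.~Hoeffding.
Probability inequalities for sums of bounded random variables.
\emph{Journal of the American Statistical Association}, 58(301):13--30, 1963.

\bibitem[Jiang et~al.(2026)]{jiang2026}
W.~Jiang, D.~Yu, and Z.~Li.
Variance reduction with delayed feedback for non-convex optimization.
arXiv:2610.28510, 2026.

\bibitem[Liu et~al.(2021)]{liu2021}
S.~Liu, N.~Gupta, and N.~H. Vaidya.
Asynchronous distributed optimization with redundancy in cost functions.
arXiv:2106.03998, 2021.

\bibitem[Nguyen et~al.(2017)]{nguyen2017}
L.~M. Nguyen, J.~Liu, K.~Scheinberg, and M.~Tak\'a\v{c}.
SARAH: A novel method for machine learning problems using stochastic recursive gradient.
In \emph{ICML}, 2017.

\bibitem[Qiao and Valiant(2019)]{qiao2019}
M.~Qiao and G.~Valiant.
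A theory of selective prediction.
In \emph{COLT}, 2019.

\bibitem[Su and Vaidya(2015)]{su2015}
L.~Su and N.~Vaidya.
Fault-tolerant multi-agent optimization: Part III.
arXiv:1509.01864, 2015.

\bibitem[Su et~al.(2023)]{su2023}
L.~Su, M.~Xiang, J.~Xu, and P.~Yang.
Federated learning in the presence of adversarial client unavailability.
arXiv:2305.19971, 2023.

\bibitem[Woodworth and Srebro(2016)]{woodworth2016}
B.~Woodworth and N.~Srebro.
Tight complexity bounds for optimizing composite objectives.
In \emph{NeurIPS}, 2016.

\end{thebibliography}
\endgroup

\appendix
\section{Few Missing Components}
\label{app:small}

Corollary~\ref{cor:main} requires $p\geq\lambda^2$. For individual smoothness and fixed $\beta$, we now determine the exponent without this restriction.

\begin{theorem}
\label{thm:small}
For $\nu=1$ and $\sigma=\infty$, Theorem~\ref{thm:lower} holds with $k=\lfloor c\min\{\lambda,p\}\rfloor\geq1$ in place of \eqref{eq:depth}. For both values of $\nu$ and every $K\geq1$, we also have $N^*\leq4\Gamma(9/\beta)^{2p}$.
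\end{theorem}

Together with Corollary~\ref{cor:single}, this gives
\[
2^{\Omega(\min\{\lambda,p\})}\leq N^*\leq\Gamma\,2^{O(\min\{\lambda,p\})}
\]
for $\nu=1$ and fixed $\beta$, whenever $\min\{\lambda,p\}$ exceeds a universal constant.

\subsection{Proof of Theorem~\ref{thm:small}}

For the lower bound, take $c\leq1/32$, so that $s=\lfloor p/k\rfloor\geq32$. Draw the sets $B_\alpha$ as before. A binary tree has at most $4^m\leq e^{sm/16}$ subtrees that contain the root and have $m$ nodes. Use this count instead of $2^{km}$ in \eqref{eq:union}. We obtain sets such that no $J\subseteq[8q]$ with $|J|\leq2q$ has $|B_\alpha\cap J|\geq s/2$ at all nodes of such a subtree.

Let $\bar B_\alpha$ be the union of the sets of $\alpha$ and its ancestors. Replace $B_\alpha$ by $\bar B_\alpha$ in the definitions of $F_i$ and $a_\alpha(w)$, keeping the factor $n/s$. This replacement does not change \eqref{eq:schedule}, because the intervals are nested.

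The coefficients are now at most $8k/7\leq m$, and they are nondecreasing down the tree. The nodes with $a_\alpha(w)<1/4$, if there are any, thus form a subtree containing the root. Each has $|B_\alpha\cap J|\geq s/2$ for $J=\{i\leq8q:w_i<1/2\}$. There are consequently fewer than $m$ of them, and Lemma~\ref{lem:stationary} applies. Lemma~\ref{lem:regular} used the size of the owner sets only for average smoothness and variance, neither of which is needed here. The rest of the proof is unchanged.

For the upper bound, partition $[n]$ into $g=\lceil n/\lfloor q/p\rfloor\rceil\leq3p/\beta$ groups of at most $q/p$ components. There are $M=\binom gp\leq(9/\beta)^p$ unions of $p$ groups. Each union has at most $q$ members, and every missing set is contained in some union. For the complement $S$ of each union, keep a copy of gradient descent on $n^{-1}\sum_{i\in S}f_i$, started at $x_0$ with step size $1/L$.

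In each round, draw a copy uniformly and send its point to all components. If all of its set $S$ answers, stop when $\norm{\nabla f_S}\leq\epsilon$, and otherwise take a step. A step lowers that copy's objective by at least $(7\epsilon/8)^2/(2L)\geq\epsilon^2/(3L)$, so no copy takes more than $3\Gamma$ steps. Under a predictable schedule, the chosen set answers in full with conditional probability at least $1/M$. The expected number of rounds is therefore at most $M(3\Gamma M+1)\leq4\Gamma M^2$. \qed

\end{document}
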